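# Common Information Sets the Scaling Law for Robust Elicitation with Pre-Trained Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can score the agreement between two agents without references. A sample, however, certifies only logarithmically many bits of mutual information, and it has been argued that elicitation inherits this limit. We determine when it does. In our model, two agents answer $k\ge2$ tasks, each using one strategy throughout. They bear a cost for the information they report and receive a common payment of range $B$. Information counts as implemented if some equilibrium retains it whenever a vanishing fraction of agents behaves arbitrarily. Suppose the signals are $n$ i.i.d. token pairs from a known law with mutual information $I$ and Gács–Körner common information $K$. Let $B$ grow exponentially in $n$, with $Bk^2\approx e^{nE}$. We prove that the implementable information per token tends to $E$ if $E<K$ and to $I$ if $E>K$. If $K=0$, then two tasks, polynomial payments and a polynomial pre-training corpus implement all but $O(1/n)$ of the $nI$ nats. The mechanism pays according to a low-rank truncation of the model's likelihood ratio. By contrast, the Difference of Entropies payment implements no information in this sense, even with a perfect model.

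## 1. Introduction

Reference-free oversight rewards an agent when its output is informative about the output of a peer. Anonymous (n.d.) implement this idea with a pre-trained language model and the Difference of Entropies (DoE) estimator. From the estimation barrier of McAllester & Stratos (2020), they argue that eliciting $M$ bits is an ability that emerges only once the corpus is exponential in $M$. If so, long outputs such as reviews or reasoning traces would be out of reach.

An estimation barrier does not settle this question. An estimator must be correct for every distribution, while a mechanism faces only distributions that agents can produce from their signals. The agents' actual limitation is that they cannot communicate. To fake many bits of agreement they need something they both know exactly. We show that this shared part, rather than the total information, sets the price of elicitation.

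We work with common payments, task-uniform strategies and information costs, and we measure implementability by robustness to rare committed agents (Section 3). Our contributions are as follows:

- **A complete scaling law.** For every known memoryless source, we find the implementable rate at every budget exponent $E\ne K$. It equals $E$ below the common information $K$, and then jumps to the full mutual information (Theorem 4.8).
- **Polynomial implementation.** For memoryless sources with $K=0$, two tasks, polynomial payments and a polynomial corpus suffice to elicit essentially everything (Theorem 4.6).
- **A collapse theorem.** If both agents see a prompt that is too diverse for the budget, rare committed agents can force every equilibrium down to about $\log(Bk^2)$ nats (Theorem 4.5). For DoE they can force it arbitrarily close to zero on any prior (Theorem 4.4).
- **Guarantees for all equilibria.** Suppose the overseer can send private signals and use a trusted responder on an arbitrarily small fraction of batches. Then our mechanisms are informative in every equilibrium.

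## 2. Background and Related Work

**Information Elicitation Mechanisms:** Paying mutual information makes truthful reporting optimal by data processing (Kong & Schoenebeck, 2019). Finite-task versions include correlated agreement (Shnayder et al., 2016) and the pairing mechanisms of Schoenebeck & Yu (2020). With a known prior, pairing mechanisms need only two tasks. On long signals, however, their Shannon and $\chi^2$ versions have exponentially large payments, and the total variation version saturates. Kong (2026) and Aznag et al. (2026) study task counts for exact prior-free truthfulness. Lu et al. (2024) and Qiu et al. (2026) use language models as scorers.

**Limits of Estimation and Cheap Signals:** Distribution-free certificates of Shannon information are logarithmic in the sample size (McAllester & Stratos, 2020; Robertson & Koyejo, 2026). Song & Ermon (2020) approach this limit with contrastive estimators. Gao et al. (2016) showed that agents can profit by coordinating on cheap shared signals, and Yu & Zhang (2026) audit such signals when the overseer can sample them. Theorem 4.5 combines the birthday argument of the first line of work with the coordination idea of the second.

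**Spectral Methods:** Common information is due to Gács & Körner (1973), and its link with maximal correlation to Witsenhausen (1975). Sums of the top squared singular values obey data processing (Calmon et al., 2017). Our two-task payment is the $\chi^2$ pairing score with a low-rank critic, which is the spectral contrastive objective of HaoChen et al. (2021).

**Robust Equilibria:** Our solution concept follows Kajii & Morris (1997), with committed types as in Ui (2001). Lemma 4.1(a) is Ui's argument. Part (b) uses a geometric chain of types (Rubinstein, 1989; Oyama & Takahashi, 2020; Morris et al., 2024) and a shift argument like those used for spatial coupling (Yedla et al., 2014).

**Contribution:** We show that a critic of polynomial rank forces agents to reveal linearly many bits, unless they share information exactly. We then find the exact exponential price of what they share.

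## 3. Information Elicitation Mechanisms

### 3.1. Notation and Setting

Logarithms are natural. Two agents work on $k$ tasks. On each task they privately observe $X\in\mathcal X$ and $Y\in\mathcal Y$, drawn independently across tasks from a prior $P$. The signal spaces are finite, the marginals $P_1,P_2$ have full support, and $\Lambda=\log\max(|\mathcal X|,|\mathcal Y|)>0$.

A strategy $\theta_i$ is a channel from agent $i$'s signal space to itself, applied independently on every task. This is Assumption 4.3 of Anonymous (n.d.). The truthful profile is $\tau$. A profile $\theta$ produces reports $(X',Y')$ with law $Q$ and marginals $Q_1,Q_2$. We write $I(\theta)=I(X';Y')$.

The *belief* of agent 1 is the conditional law of $Y$ given $X$. Let $e_1(\theta)$ be the least probability of error in guessing this belief from $X'$. Define $e_2$ likewise and put $e=\max(e_1,e_2)$. When distinct signals give distinct beliefs, $e$ is the error in recovering the signals themselves.

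A *prompt* is a random variable $U$ that is a function of $X$ and also a function of $Y$. We denote its law by $\pi$ and the prior given $U=u$ by $P_u$. A law on a product of finite alphabets is *connected* if the bipartite graph of its support is connected.

**Definition 3.1.** Fix a finite family $\mathcal P$ of connected laws and a constant $C_0$. A *token source* of length $n$ draws $U\sim\pi$, and then independent pairs $(X_j,Y_j)\sim p_{U,j}\in\mathcal P$ for $j\le n$. The signals are $X=(U,X_1,\dots,X_n)$ and $Y=(U,Y_1,\dots,Y_n)$. We require $\Lambda\le C_0n$.

Every memoryless source $P=p^{\otimes n}$ is a token source. Take $U=(U_1,\dots,U_n)$, where $U_j$ is the connected component of the support of $p$ that contains $(X_j,Y_j)$. The *Gács–Körner common information* of $p$ is $K=H(U_1)$. It is at most $I=I(X_1;Y_1)$, and it vanishes exactly when $p$ is connected.

Unless stated otherwise, constants depend only on $\mathcal P$ and $C_0$.

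### 3.2. Mechanism Definition

A mechanism pays both agents $w\big((x^t,y^t)_{t\le k}\big)$, where $(x^t,y^t)$ are the reports on task $t$. Its *stakes* are $\max w-\min w$. It may depend on $P$. Let $W(\theta)$ be the expected payment. Agent $i$ has utility $W(\theta)-c_i(\theta_i)$, where
$$c_1=I(X;X'),\qquad c_2=I(Y;Y')$$
are the information costs of Sims (2003). Stakes are thus measured in units of the cost of one nat. A unilateral deviation changes the deviator's utility exactly as it changes the potential
$$\Phi=W-c_1-c_2 .$$

**Definition 3.2.** An *$\alpha$-perturbation* gives each agent a private type from a countable set. Types may be correlated with each other but are independent of the tasks. Each type is either free or committed to a fixed strategy, and some agent is committed with probability at most $\alpha$. In an *equilibrium*, every free type plays a best response, possibly mixed.

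Below, $\mathbb E$ applied to a function of $\theta$ averages over the types and the mixing.

**Definition 3.3.** The information that $w$ *robustly implements* is
$$\operatorname{Cap}(w)=\lim_{\alpha\downarrow0}\ \inf_{\alpha\text{-perturbations}}\ \sup_{\text{equilibria}}\ \mathbb E\,I(\theta).$$
We write $\operatorname{Cap}(P;k,B)$ for its supremum over $k$-task mechanisms with stakes at most $B$.

**Definition 3.4.** A mechanism for a token source is *revealing* if both of the following hold.

1. For all sufficiently small $\alpha$, every $\alpha$-perturbation has an equilibrium with $\mathbb E\,e(\theta)\le n^{-2}$.
2. For every $\alpha>0$, there is an $\alpha$-perturbation whose committed types are truthful and in which every equilibrium has $\mathbb E\,e(\theta)\le n^{-2}$.

By Fano's inequality, a revealing mechanism has $\operatorname{Cap}(w)\ge I(X;Y)-O(1/n)$; see (5). The overseer can realize condition 2 by drawing the types and replacing each committed agent with a trusted responder.

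### 3.3. Building Payments from a Language Model

Write the singular value decomposition of the likelihood ratio as
$$\frac{P(x,y)}{P_1(x)P_2(y)}=\sum_a\sigma_af_a(x)g_a(y),\qquad 1=\sigma_1\ge\sigma_2\ge\cdots .$$
Here $(f_a)$ and $(g_a)$ are orthonormal in $L^2(P_1)$ and $L^2(P_2)$, and $f_1=g_1=1$. We set $\sigma_a=0$ beyond the rank. The *rank-$R$ kernel* of $P$ is $\sum_{a\le R}\sigma_af_a(x)g_a(y)$.

DoE pays the logarithm of the model's full likelihood ratio. We instead take a low-rank kernel $G$ and pay a multiple of
$$w_0=2G(x^1,y^1)-G(x^1,y^2)^2. \tag{1}$$
Its expectation is
$$J_Q(G)=2\,\mathbb E_QG-\mathbb E_{Q_1\otimes Q_2}G^2 .$$
For truthful agents and the rank-$R$ kernel of $P$, this equals $J_R(P):=\sum_{a\le R}\sigma_a^2$.

When there is a prompt, we compare tasks whose reported prompts collide. Fix parameters $S,\lambda,\Gamma$ and let $\mathcal T=\{u:\pi(u)\ge1/S\}$. Let $\mathbf 1_u(x,y)$ indicate that both reports carry prompt $u$. Let $G_u$ be the rank-$R$ kernel of $P_u$, extended by zero. Define a reward and a penalty by
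$$r=\sum_{u\in\mathcal T}2(\lambda\mathbf 1_u+G_u),\qquad \psi=\sum_{u\in\mathcal T}\frac{\lambda\mathbf 1_u+G_u^2}{\pi(u)} .$$
With $m=\lfloor k/2\rfloor$, we pay a multiple of
$$w_0=\frac1k\sum_{t\le k}r(x^t,y^t)-\min\Big\{\Gamma,\ \frac1{m^2}\sum_{s\le m<t\le2m}\psi(x^s,y^t)\Big\}. \tag{2}$$
In both cases $W_0(\theta)$ denotes the expectation of $w_0$.

## 4. Theoretical Analysis

All proofs are in Appendix A.

### 4.1. Basic Results

The first lemma turns statements about the potential into statements about equilibria.

**Lemma 4.1.** *Fix a mechanism, a profile $\theta^\circ$ and $\delta>0$.*

*(a) For all sufficiently small $\alpha$, every $\alpha$-perturbation has an equilibrium with $\mathbb E\,\Phi\ge\Phi(\theta^\circ)-\delta$.*

*(b) For every $\alpha>0$, there is an $\alpha$-perturbation whose committed types play $\theta^\circ$ and in which every equilibrium has $\mathbb E\,\Phi\ge\Phi(\theta^\circ)-\delta$.*

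The second lemma is the source of our positive results. It assumes nothing about the critic except its rank.

**Lemma 4.2.** *For any prior, any strategies with reports in finite sets, and any matrix $G$ of rank at most $R$,*
$$J_Q(G)\le J_R(P)-\sum_{a\le R}(\sigma_a^2-\sigma_{R+1}^2)\,\mathbb E\operatorname{Var}\big(f_a(X)\mid X'\big).$$
*The same holds with $g_a,Y,Y'$ in place of $f_a,X,X'$.*

For connected tokens, polynomially many singular functions already determine the whole belief.

**Lemma 4.3.** *There are constants $\rho<1$, $c_0\in(0,1]$ and $d\ge1$, and numbers $R=O(n^d)$ and $1\le h\le\operatorname{poly}(n)$, with the following property. Let $P$ be a product of $n$ laws from $\mathcal P$. Then $\sigma_2\le\rho$, and the rank-$R$ kernel of $P$ can be chosen with entries bounded by $h$ in absolute value. Moreover, for all strategies with reports in finite sets and all $G$ of rank at most $R$,*
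$$J_Q(G)\le J_R(P)-c_0\,e(\theta).$$

### 4.2. Limitations of Sample-Based Payments

**Theorem 4.4.** *Let $P$ be any prior and let $w=\frac1k\sum_ts(x^t,y^t)$ for any real-valued score $s$. For all $\alpha,\delta>0$, there is an $\alpha$-perturbation in which every equilibrium has $\mathbb E\,I(\theta)\le\delta$. Hence $\operatorname{Cap}(w)=0$.*

This covers every single-task mechanism in our model. It also covers the DoE score $\log q(y\mid x)-\log q(y)$ of any language model $q$ with finite log-probabilities. Comparisons across tasks are therefore necessary. The next theorem limits what they can do.

**Theorem 4.5.** *Let $P$ be any prior with a prompt $U$. Let $w$ be any $k$-task mechanism with stakes at most $B>0$, and put $S=\lceil Bk^2\rceil$. For every $\alpha>0$, there is an $\alpha$-perturbation in which every equilibrium satisfies*
$$\mathbb E\,I(\theta)\le\log(2S)+1+\Lambda\Pr[\pi(U)>1/S].$$

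The bound applies to all the information in the reports, including the part that has nothing to do with the prompt. The committed agents hash the prompt into a small codebook of convincing report pairs. The overseer cannot detect this often enough to deter it, even knowing $P$ exactly.

### 4.3. Scaling Law and Implementability

Without a shared prompt, the logarithmic limit disappears.

**Theorem 4.6.** *There is a constant $C$ such that the following hold for all large $n$.*

*(a) Let $P$ be a product of $n$ laws from $\mathcal P$, and let $G$ be its rank-$R$ kernel from Lemma 4.3. Then the two-task payment (1) satisfies*
$$W_0(\theta)\le W_0(\tau)-c_0\,e(\theta)\quad\text{for all }\theta .$$
*A multiple of it is revealing and has stakes at most $n^C$.*

*(b) Let $P=p^{\otimes n}$ with $p$ connected. Suppose the overseer knows only the token alphabets, the constants $d$ and $c_0$, and a corpus of $N\ge n^C$ independent honest pairs from $P$. Then, with probability at least $1-1/n$, the rank-$R$ kernel of the fitted memoryless model gives a revealing two-task mechanism with stakes at most $n^C$.*

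Part (b) implements $\Theta(n)$ nats from a polynomial corpus whenever $I>0$. This is consistent with distribution-free lower bounds, because the overseer knows the form of the source.

With a prompt, the overseer needs only enough budget to notice repeated prompts.

**Theorem 4.7.** *There is a constant $C$ such that the following holds for all large $n$. Let $P$ be a known token source, and suppose*
$$k\ge2,\qquad \Pr[\pi(U)<1/S]\le n^{-C},\qquad B\ge n^C\,(1+S/k^2).$$
*Then a multiple of payment (2), with suitable parameters, is revealing and has stakes at most $B$.*

Together these results give our main theorem.

**Theorem 4.8 (Scaling law).** *Let $p$ be any law on a product of finite alphabets, with mutual information $I$ and common information $K$. Fix $b>0$ and $\kappa\ge0$. Put $B_n=e^{bn}$, $k_n=\max(2,\lceil e^{\kappa n}\rceil)$ and $E=b+2\kappa$. Then*
$$\lim_{n\to\infty}\frac1n\operatorname{Cap}(p^{\otimes n};k_n,B_n)=\begin{cases}E,&E<K,\\ I,&E>K.\end{cases}$$
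*If $E>K$, then in fact $\operatorname{Cap}(p^{\otimes n};k_n,B_n)=nI-O(1/n)$. If $K=0$, this already holds with two tasks and polynomial stakes.*

Below the threshold, doubling $Bk^2$ buys one bit, to leading order. At the threshold, a further $n(I-K)$ nats arrive at once. The size of this jump cannot be predicted from the rates achieved at smaller budgets.

**Remark 4.9.** The same law holds without common payments under a second criterion. Allow each agent its own payment, of range at most $B$. Measure a mechanism by the least $I(\theta)$ among profiles that maximize the agents' total utility. Theorem 4.8 remains true for this measure.

## 5. Examples

**Noisy bits.** Let $X$ be uniform on $\{\pm1\}^n$ with $n\ge2$. Let $Y$ be obtained by flipping its coordinates independently, so that $\mathbb E X_jY_j=\rho\in(0,1)$. The singular functions are the parities, and a parity of $j$ bits has singular value $\rho^j$. With $R=n+1$, the kernel is $G=1+\rho\langle x,y\rangle$, and payment (1) has range $O(n^2)$. Lemma 4.2 gives
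$$W_0(\theta)\le W_0(\tau)-\rho^2(1-\rho^2)\sum_{j\le n}\mathbb E\operatorname{Var}(X_j\mid X').$$
Every hidden bit therefore costs the agents a constant. At $\rho=1$ this guarantee vanishes, and Theorem 4.5 shows that $M$ nats require $\lceil Bk^2\rceil\ge e^{M-2}$. Any fixed amount of noise thus reduces the price from exponential to polynomial.

**Noisy bits with a shared prefix.** Now also show both agents the same independent uniform string of $n$ bits. While $\lceil Bk^2\rceil\le2^n$, no mechanism implements more than $\log\lceil Bk^2\rceil+2$ nats in total. Once $B\ge n^C(1+2^n/k^2)$, both the prefix and the noisy bits can be elicited. An irrelevant shared string thus makes the original signals exponentially more expensive to elicit in full.

## 6. Conclusions and Limitations

For memoryless sources, robust elicitation has a sharp threshold, and Gács–Körner common information locates it. The exponential cost falls on stakes and strategic tasks, and it persists with a perfect model. Without common information, a polynomial budget and corpus suffice. This suggests giving agents independently corrupted views of a task.

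Our results have several limits. Strategies must be uniform across tasks. The equilibrium lower bounds assume common payments and the information costs of Section 3.2; for unequal payments we prove only Remark 4.9. The implementation theorems need tokens that are independent given the prompt, although Lemma 4.2 holds for every prior. The corpus bound is proved only for connected memoryless sources. The polynomial degrees depend on the token laws and can be large. Finally, a revealing mechanism ensures that beliefs can be decoded from reports, but the decoder may depend on the equilibrium.

## References

Anonymous. Implementability of information elicitation mechanisms with pre-trained language models. Manuscript, n.d.

Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M., and Waggoner, B. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

Calmon, F. P., Makhdoumi, A., Médard, M., Varia, M., Christiansen, M., and Duffy, K. R. Principal inertia components and applications. *IEEE Transactions on Information Theory*, 63(8), 2017.

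Gács, P. and Körner, J. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2(2), 1973.

Gao, A., Wright, J. R., and Leyton-Brown, K. Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse. arXiv:1606.07042, 2016.

HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In *NeurIPS*, 2021.

Kajii, A. and Morris, S. The robustness of equilibria to incomplete information. *Econometrica*, 65(6), 1997.

Kong, Y. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.

Kong, Y. and Schoenebeck, G. An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*, 7(1), 2019.

Lu, Y., Xu, S., Zhang, Y., Kong, Y., and Schoenebeck, G. Eliciting informative text evaluations with large language models. In *ACM EC*, 2024.

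McAllester, D. and Stratos, K. Formal limitations on the measurement of mutual information. In *AISTATS*, 2020.

Morris, S., Oyama, D., and Takahashi, S. Implementation via information design in binary-action supermodular games. *Econometrica*, 92(3), 2024.

Oyama, D. and Takahashi, S. Generalized belief operator and robustness in binary-action supermodular games. *Econometrica*, 88(2), 2020.

Qiu, T. A., Carroll, M., and Allen, C. Truthfulness despite weak supervision: Evaluating and training LLMs using peer prediction. arXiv:2601.20299, 2026.

Robertson, Z. and Koyejo, S. Let's measure information step-by-step: AI-based evaluation beyond vibes. *Transactions on Machine Learning Research*, 2026.

Rubinstein, A. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 79(3), 1989.

Schoenebeck, G. and Yu, F.-Y. Learning and strongly truthful multi-task peer prediction: A variational approach. arXiv:2009.14730, 2020.

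Shnayder, V., Agarwal, A., Frongillo, R., and Parkes, D. C. Informed truthfulness in multi-task peer prediction. In *ACM EC*, 2016.

Sims, C. A. Implications of rational inattention. *Journal of Monetary Economics*, 50(3), 2003.

Song, J. and Ermon, S. Multi-label contrastive predictive coding. In *NeurIPS*, 2020.

Ui, T. Robust equilibria of potential games. *Econometrica*, 69(5), 2001.

Witsenhausen, H. S. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28(1), 1975.

Yedla, A., Jian, Y.-Y., Nguyen, P. S., and Pfister, H. D. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Transactions on Information Theory*, 60(11), 2014.

Yu, F.-Y. and Zhang, Y. Speakeasy: Auditing cheap signals in peer prediction. arXiv:2612.31719, 2026.

## A. Omitted Proofs

Put $\omega(\eta)=2\sqrt\eta+\Lambda\eta$, which is increasing and concave. By Fano's inequality, a variable with at most $e^\Lambda$ values that can be guessed with error at most $\eta$ has conditional entropy at most $\omega(\eta)$. By coupling, two laws on such a set within total variation distance $\eta$ have entropies within $\omega(\eta)$.

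### A.1. Proof of Lemma 4.1

The strategy spaces are compact and $\Phi$ is continuous. Let $\Omega=\max\Phi-\min\Phi$.

(a) Consider all assignments of strategies to the free types. They form a compact space, and $\mathbb E\,\Phi$ is continuous on it by dominated convergence. A maximizer is an equilibrium, since a profitable deviation by one type would raise $\mathbb E\,\Phi$. Assigning $\theta^\circ$ to all free types shows that the maximum is at least $\Phi(\theta^\circ)-\alpha\Omega$.

(b) We may assume $\alpha<1$. Take an integer $D\ge1$ and put $\gamma=\alpha/D$. Draw $T$ with $\Pr[T=j]=\gamma(1-\gamma)^j$ for $j\ge0$. Independently draw $\xi_1,\xi_2$ uniformly from $\{0,\dots,D-1\}$. Agent $i$ has type $t_i=T+\xi_i$ and is committed to $\theta_i^\circ$ when $t_i<D$. Commitment requires $T<D$, which has probability at most $\alpha$.

Let $\mu_i(t)$ be the play of type $t$ in an equilibrium, and set $\mu_i(-1)=\theta_i^\circ$. For $s_1,s_2\in\{0,1\}$ define
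$$V(s_1,s_2)=\mathbb E\,\Phi\big(\mu_1(t_1-s_1),\mu_2(t_2-s_2)\big).$$
Shifting one agent's plan leaves its committed types unchanged, so it is a feasible deviation. Hence $V(1,0)\le V(0,0)$ and $V(0,1)\le V(0,0)$.

Given $T$, the averages over $\xi_1$ and $\xi_2$ telescope in the mixed difference below. What remains is $D^{-2}$ times an alternating sum of four values of $\Phi$. Thus
$$V(1,1)-V(1,0)-V(0,1)+V(0,0)\le2\Omega/D^2,$$
and so $V(1,1)-V(0,0)\le2\Omega/D^2$.

If $T=0$, both shifted plans play $\theta^\circ$. Given $T\ge1$, the variable $T-1$ has the law of $T$. Therefore $V(1,1)=\gamma\Phi(\theta^\circ)+(1-\gamma)V(0,0)$. It follows that
$$\mathbb E\,\Phi=V(0,0)\ge\Phi(\theta^\circ)-\frac{2\Omega}{\alpha D}.$$
Take $D$ large. $\square$

### A.2. Proof of Lemma 4.2

Let $\bar f_a=\mathbb E[f_a(X)\mid X']$ and $\bar g_a=\mathbb E[g_a(Y)\mid Y']$. The agents randomize independently, so the density of $Q$ with respect to $Q_1\otimes Q_2$ is $\sum_a\sigma_a\bar f_a\bar g_a$.

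The columns of $G$ span a subspace of $L^2(Q_1)$ of dimension at most $R$. Let $\Pi$ be the orthogonal projection onto it, and put $F=\sum_a\sigma_a(\Pi\bar f_a)\bar g_a$. In $L^2(Q_1\otimes Q_2)$ we have
$$J_Q(G)=2\langle G,F\rangle-\|G\|^2\le\|F\|^2\le\sum_a\sigma_a^2m_a,\qquad m_a:=\|\Pi\bar f_a\|^2 .$$
The last step applies Jensen's inequality to the conditional expectation given $Y'$, and then the orthonormality of the $g_a$.

We have $m_a\le\|\bar f_a\|^2=1-v_a$, where $v_a=\mathbb E\operatorname{Var}(f_a(X)\mid X')$. Let $(b_l)$ be an orthonormal basis of the range of $\Pi$. Bessel's inequality gives
$$\sum_am_a=\sum_l\sum_a\big(\mathbb E[b_l(X')f_a(X)]\big)^2\le R .$$
Consequently,
$$\sum_a\sigma_a^2m_a\le R\sigma_{R+1}^2+\sum_{a\le R}(\sigma_a^2-\sigma_{R+1}^2)(1-v_a),$$
which is the claimed bound. The statement for agent 2 is symmetric. $\square$

### A.3. Proof of Lemma 4.3

Call a singular triple of a token law *nontrivial* if it is not the constant one and its singular value is positive. A nontrivial singular value equal to 1 would give nonconstant functions with $f(X_j)=g(Y_j)$ almost surely. This is impossible on a connected support. Since $\mathcal P$ is finite, all nontrivial singular values are at most some $\rho<1$.

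Let $\underline\sigma$ be the least positive singular value in $\mathcal P$, and $\bar a$ the largest alphabet size. Choose $d\ge1$ with $\rho^{d+1}\le\underline\sigma/2$, and set $R=(n\bar a)^d$. The singular triples of $P$ are products of token triples, so $\sigma_2\le\rho$. At most $R$ products have $d$ or fewer nontrivial factors. Hence $\sigma_{R+1}\le\underline\sigma/2$.

Order the products by singular value, breaking ties in favor of fewer nontrivial factors. A product with $j$ nontrivial factors comes after its $2^j-1$ proper subproducts. So $j\le\log_2R$ for each of the first $R$ products. A token singular function is bounded by $p_*^{-1/2}$, where $p_*$ is the least marginal probability in $\mathcal P$. The kernel is therefore bounded by
$$h=R\,(2/p_*)^{\log_2R}=\operatorname{poly}(n). \tag{3}$$
The spare factor 2 is used in Section A.6.

Let $\phi_j(X_j)$ be the vector of nontrivial left singular functions of token $j$. It determines the conditional law of $Y_j$ given $X_j$, so $(\phi_j(X_j))_{j\le n}$ determines the belief. Each of its coordinates is a singular function of $P$ with singular value at least $\underline\sigma$, and so is among the first $R$. Lemma 4.2 gives
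$$J_Q(G)\le J_R(P)-\tfrac34\underline\sigma^2\sum_j\mathbb E\big\|\phi_j-\mathbb E[\phi_j\mid X']\big\|^2 .$$
Distinct values of $\phi_j$ are at least a constant $\delta_0>0$ apart. Round each $\mathbb E[\phi_j\mid X']$ to the nearest value. By Markov's inequality and a union bound, the probability of any error is at most $4/\delta_0^2$ times the sum above.

The same argument applies to agent 2, with $\delta_0$ chosen to serve both agents. Take $c_0=\min(1,3\underline\sigma^2\delta_0^2/16)$. $\square$

### A.4. Proofs of Theorems 4.4 and 4.5

Data processing gives $I(\theta)\le(c_1+c_2)/2$ for every profile.

For Theorem 4.4, let $\theta^\circ$ always report a fixed pair that maximizes $s$. This profile maximizes $W$ and has zero cost. Lemma 4.1(b) gives a perturbation in which every equilibrium has $\mathbb E[c_1+c_2]\le\delta$. This proves the theorem. $\square$

For Theorem 4.5, let $\theta^*$ maximize $W$. Call a prompt *rare* if $\pi(u)\le1/S$, and put $\beta'=\Pr[\pi(U)>1/S]$. If $\beta'=1$ the claim is trivial, so assume $\beta'<1$.

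Draw a uniformly random map from rare prompts to $\{1,\dots,S\}$. Independently draw $S$ i.i.d. report pairs from the report law of $\theta^*$ conditioned on the prompt being rare. Define $\theta^\circ$ as follows. On a rare prompt, each agent reports its half of the pair indexed by the image of the prompt. On other prompts, the agents follow $\theta^*$.

Two given tasks have the same rare prompt with probability at most $1/S$. They have different rare prompts with the same image with probability at most $1/S$. So some index is used twice with probability at most $k(k-1)/S$.

Suppose every repeated use of an index were replaced by a fresh pair. Averaged over the random choices, the $k$ reports would then have exactly the law they have under $\theta^*$. Hence some choice of map and pairs satisfies
$$W(\theta^\circ)\ge\max W-Bk(k-1)/S\ge\max W-1 .$$
Conditioning on whether the prompt is rare bounds the entropy of each report. This gives
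$$c_i(\theta_i^\circ)\le\log2+\log S+\beta'\Lambda .$$
Apply Lemma 4.1(b) with $\delta=1$. Every equilibrium of the resulting perturbation has
$$\mathbb E[c_1+c_2]\le2\big(\log(2S)+\beta'\Lambda\big)+2 .$$
Dividing by two completes the proof. $\square$

### A.5. From Scores to Equilibria

Given a payment $w_0$ and $\varepsilon>0$, pay $w=(3\Lambda/\varepsilon)\,w_0$. Apply Lemma 4.1 with $\theta^\circ=\tau$ and $\delta=\Lambda$. Each cost lies in $[0,\Lambda]$, so the equilibria in both parts of the lemma satisfy $\mathbb E\,W\ge W(\tau)-3\Lambda$. Equivalently,
$$\mathbb E\,W_0(\theta)\ge W_0(\tau)-\varepsilon. \tag{4}$$

**Lemma A.1.** *Let $\varepsilon=c_0/(2n^2)$. If $W_0(\theta)\le W_0(\tau)+\varepsilon-c_0\,e(\theta)$ for all $\theta$, then $(3\Lambda/\varepsilon)\,w_0$ is revealing. Its stakes are $O(n^3)$ times those of $w_0$.*

*Proof.* Combining the hypothesis with (4) gives $c_0\,\mathbb E\,e\le2\varepsilon$. $\square$

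Let $\mathsf b_1,\mathsf b_2$ be the two beliefs. Each is a sufficient statistic for the other agent's signal, so $I(X;Y)=I(\mathsf b_1;\mathsf b_2)$. Also,
$$I(\mathsf b_1;\mathsf b_2)\le I(X';Y')+H(\mathsf b_1\mid X')+H(\mathsf b_2\mid Y').$$
Fano's inequality and the concavity of $\omega$ now give
$$\mathbb E\,I(\theta)\ge I(X;Y)-2\,\omega\big(\mathbb E\,e(\theta)\big). \tag{5}$$
For a revealing mechanism the loss is $O(1/n)$.

### A.6. Proof of Theorem 4.6

(a) We have $W_0(\theta)=J_Q(G)$ and $W_0(\tau)=J_R(P)$, so the inequality is Lemma 4.3. The range of $w_0$ is at most $5h^2$. Apply Lemma A.1.

(b) Let $\hat p$ be the empirical token law, $\hat P=\hat p^{\otimes n}$, and $\hat G$ the rank-$R$ kernel of $\hat P$, ordered as in Section A.3. The expected total variation distance between $p$ and $\hat p$ is $O(N^{-1/2})$. By Markov's inequality, with probability at least $1-1/n$ it is $O(nN^{-1/2})$.

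On this event, $\eta:=\mathrm{TV}(P,\hat P)=O(n^2N^{-1/2})$. For large $C$ and $n$, the marginals of $\hat p$ are also at least $p_*/2$. The argument for (3) then gives $|\hat G|\le h$.

For any kernel bounded by $h$, the values of $J_P$ and $J_{\hat P}$ differ by at most $6h^2\eta$. By Lemma 4.2, $\hat G$ maximizes $J_{\hat P}$ among kernels of rank at most $R$. With $G$ the true kernel, it follows that
$$J_P(\hat G)\ge J_{\hat P}(\hat G)-6h^2\eta\ge J_{\hat P}(G)-6h^2\eta\ge J_R(P)-12h^2\eta .$$
For large $C$ we have $12h^2\eta\le c_0/(2n^2)$. Lemma 4.3 applied to $\hat G$ then verifies the hypothesis of Lemma A.1. $\square$

### A.7. Proof of Theorem 4.7

Let $L_1,L_2$ be the prompts carried by the two reports, and put $\beta=\Pr[\pi(U)<1/S]$. For a profile $\theta$ write
$$q_\ell=\Pr[L_1=L_2=\ell],\qquad a_\ell=\Pr[L_1=\ell],\qquad b_\ell=\Pr[L_2=\ell].$$
Call $\ell\in\mathcal T$ *light* if $\max(a_\ell,b_\ell)\le4\pi(\ell)$. Let $\mathcal L$ be the set of light prompts. Define
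$$\Delta=\Pr[U\notin\mathcal L]+\sum_{\ell\in\mathcal L}\frac{(q_\ell-\pi(\ell))^2}{\pi(\ell)},\qquad F=\sum_{\ell\in\mathcal L}\Big(2\,\mathbb E_QG_\ell-\frac{\mathbb E_{Q_1\otimes Q_2}G_\ell^2}{\pi(\ell)}\Big).$$
Note that $\Delta\ge\beta$. We first show that clipping the penalty is harmless.

**Lemma A.2.** *Let $P$ be any prior with a prompt. Let each $G_u$ be any kernel supported where $\mathbf 1_u=1$, with $|G_u|\le h$. Suppose $\lambda\ge h^2\ge1$ and $\varepsilon\in(0,1)$, and put*
$$\Gamma=8\lambda+8\lambda^2(8+S/m^2)/\varepsilon .$$
*Then payment (2) has range at most $4\lambda+\Gamma$, and for every $\theta$,*
$$W_0(\theta)\le\lambda(1-\Delta)+F+\varepsilon/2,\qquad \mathrm{TV}\big((L_1,L_2),(U,U)\big)\le2\sqrt\Delta .$$

*Proof.* Where $\mathbf 1_\ell=1$ with $\ell\in\mathcal T$, we have $0\le r\le4\lambda$ and $\lambda\le\pi(\ell)\psi\le2\lambda$. This gives the range.

Define $\tilde\psi$ by keeping $\psi$ on light prompts. On every other $\ell\in\mathcal T$, replace it with the constant $4\lambda/\max(a_\ell,b_\ell)$. Then $0\le\tilde\psi\le\psi\le2\lambda S$. Each row average of $\tilde\psi$ under $Q_2$, and each column average under $Q_1$, is at most $8\lambda$. A prompt $\ell\in\mathcal T\setminus\mathcal L$ contributes
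$$4\lambda\min(a_\ell,b_\ell)\ge4\lambda q_\ell$$
to $\mathbb E_{Q_1\otimes Q_2}\tilde\psi$. This is at least its contribution to $\mathbb E_Qr$.

Let $\tilde\Psi$ be the average of $\tilde\psi$ over the $m^2$ pairs in (2). Its mean is at most $8\lambda$. Only pairs that share a task are correlated, so
$$\operatorname{Var}\tilde\Psi\le\frac{2(8\lambda)^2}{m}+\frac{2\lambda S\cdot8\lambda}{m^2}\le16\lambda^2(8+S/m^2).$$
The inequality $(x-c)_+\le x^2/(4c)$ for $c>0$ gives
$$\mathbb E(\tilde\Psi-\Gamma)_+\le\frac{\operatorname{Var}\tilde\Psi}{4(\Gamma-8\lambda)}\le\frac\varepsilon2 .$$
Therefore
$$W_0(\theta)\le\mathbb E_Qr-\mathbb E\tilde\Psi+\frac\varepsilon2\le\lambda\sum_{\ell\in\mathcal L}\Big(2q_\ell-\frac{a_\ell b_\ell}{\pi(\ell)}\Big)+F+\frac\varepsilon2 .$$
Since $a_\ell b_\ell\ge q_\ell^2$, the sum is at most $1-\Delta$.

Finally, by Cauchy–Schwarz, the total variation distance is at most
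$$\Pr[U\notin\mathcal L]+\sum_{\ell\in\mathcal L}|q_\ell-\pi(\ell)|\le\Delta+\sqrt\Delta .$$
This is at most $2\sqrt\Delta$ when $\Delta\le1$, and otherwise the claim is trivial. $\square$

Now take $R,h,\rho,c_0$ from Lemma 4.3 and $\varepsilon=c_0/(2n^2)$. We verify the hypothesis of Lemma A.1 when $\lambda$ and $1/\beta$ are at least a sufficiently large fixed power of $n$.

Clipping only raises the payment, so
$$W_0(\tau)\ge\lambda(1-\beta)+\sum_{u\in\mathcal T}\pi(u)J_R(P_u). \tag{6}$$
If $W_0(\theta)\le W_0(\tau)-1$, the hypothesis holds because $c_0e\le1$. Assume otherwise. Since $F\le2h$, Lemma A.2 and (6) give
$$\Delta\le\beta+4h/\lambda .$$
Put $\eta=6\sqrt{\beta+4h/\lambda}\,/(1-\rho)$.

**Step 1: the reported prompt is nearly a function of the true prompt.** Fix $u$. Let $\mathsf a_\ell,\mathsf b_\ell$ be the probabilities of $L_1=\ell$ and $L_2=\ell$ given $U=u$. The maximal correlation of $P_u$ is at most $\rho$, so
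$$\Pr[L_1=L_2\mid U=u]\le\sum_\ell\Big(\mathsf a_\ell\mathsf b_\ell+\rho\sqrt{\mathsf a_\ell(1-\mathsf a_\ell)\mathsf b_\ell(1-\mathsf b_\ell)}\Big)\le\rho+\frac{1-\rho}2\sum_\ell(\mathsf a_\ell^2+\mathsf b_\ell^2).$$
Hence
$$\Pr[L_1\ne L_2\mid U=u]\ge\tfrac{1-\rho}{2}\big(1-\max_\ell\mathsf a_\ell\big).$$
Let $z(u)$ maximize $\mathsf a_\ell$. Put $Z=z(U)$, and let $\nu$ be its law. By Lemma A.2, $\Pr[L_1\ne L_2]\le2\sqrt\Delta$, so $\Pr[L_1\ne Z]\le4\sqrt\Delta/(1-\rho)$. It follows that
$$\Pr[L_1=L_2=Z]\ge1-\eta,\qquad \mathrm{TV}(\nu,\pi)\le\eta .$$

**Step 2: this function is nearly a relabeling.** The posterior probability of the true prompt given $Z$ is $\pi(U)/\nu(Z)\le1$. Since $Z$ is a function of $U$,
$$\mathbb E\Big[1-\frac{\pi(U)}{\nu(Z)}\Big]\le\mathbb E\log\frac{\nu(Z)}{\pi(U)}=H(\pi)-H(\nu)\le\omega(\eta).$$
So $U$ can be guessed from $Z$ with error at most $\omega(\eta)$, and from either report with error at most $\omega(\eta)+\eta$.

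Also, $\mathbb E(1-\nu(Z)/\pi(Z))_+\le\mathrm{TV}(\nu,\pi)\le\eta$. For $s\in[0,1]$ and $t\ge0$ we have $(1-st)_+\le(1-s)+(1-t)_+$. Therefore
$$\mathbb E\Big(1-\frac{\pi(U)}{\pi(Z)}\Big)_+\le\omega(\eta)+\eta. \tag{7}$$

**Step 3: the rank bound applies within each prompt.** Let $Q^u$ be the report law given $U=u$. Put $G^u=G_{z(u)}$ if $z(u)\in\mathcal L$, and $G^u=0$ otherwise. In either case $G^u$ has rank at most $R$.

The reward terms of $F$ with $\ell\ne Z$ contribute at most $2h\eta$, by Step 1. For the penalty terms, use the pointwise bound
$$Q_1\otimes Q_2\ge\sum_u\pi(u)^2\,Q_1^u\otimes Q_2^u$$
and keep only the terms with $\ell=z(u)$. Together with (7), this gives
$$F\le2h\eta+\sum_u\pi(u)\Big(2\,\mathbb E_{Q^u}G^u-\frac{\pi(u)}{\pi(z(u))}\mathbb E_{Q_1^u\otimes Q_2^u}(G^u)^2\Big)\le2h\eta+h^2\big(\omega(\eta)+\eta\big)+\sum_u\pi(u)J_{Q^u}(G^u).$$
Let $e^u$ be the belief error of $\theta$ under the prior $P_u$. Lemma 4.3 gives
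$$J_{Q^u}(G^u)\le J_R(P_u)-c_0e^u .$$
Guessing first the prompt and then the belief shows that
$$e(\theta)\le\omega(\eta)+\eta+\sum_u\pi(u)e^u .$$

**Step 4: conclusion.** Combine Step 3 with Lemma A.2 and (6), using $\Delta\ge\beta$ and $J_R(P_u)\le R$. We obtain
$$W_0(\theta)\le W_0(\tau)-c_0\,e(\theta)+\frac\varepsilon2+\beta R+2h\eta+(h^2+1)\big(\omega(\eta)+\eta\big).$$
The quantities $R$, $h$, $\Lambda$ and $1/\varepsilon$ are polynomial in $n$. So the last three terms sum to at most $\varepsilon/2$ once $\lambda=n^{C_1}$ and $\beta\le n^{-C_1}$, for a large constant $C_1$.

Lemma A.1 now applies. Since $m\ge k/3$, the stakes are
$$O(n^3)\,(4\lambda+\Gamma)\le n^C(1+S/k^2)$$
for a suitable $C\ge C_1$. $\square$

### A.8. Proof of Theorem 4.8 and Remark 4.9

The quantity $-\log\pi(U)$ is a sum of $n$ bounded i.i.d. terms with mean $K$. By Hoeffding's inequality, it lies within $\delta n$ of $nK$ except with exponentially small probability, for every fixed $\delta>0$. Also $B_nk_n^2=\Theta(e^{nE})$.

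**The case $E>K$.** Take $S=e^{n(K+\delta)}$ with $K+\delta<E$. Since $b>0$, the hypotheses of Theorem 4.7 hold for large $n$. By (5), $\operatorname{Cap}\ge nI-O(1/n)$. Data processing gives $\operatorname{Cap}\le nI$. When $K=0$, Theorem 4.6(a) gives the same conclusion with two tasks and polynomial stakes.

**The case $E<K$, upper bound.** In Theorem 4.5 we have $\log S=nE+O(1)$, and $\Pr[\pi(U)>1/S]$ is exponentially small. Hence $\operatorname{Cap}\le nE+O(1)$.

**The case $E<K$, lower bound.** Fix $\delta\in(0,E/2)$ and put $n'=\lfloor n(E-2\delta)/K\rfloor\le n$. Use the shorter prompt $U'=(U_1,\dots,U_{n'})$ in payment (2), with
$$G_u=0,\qquad \lambda=h=1,\qquad \varepsilon=n^{-4},\qquad S=e^{n(E-\delta)} .$$
Then $\beta$ is exponentially small and $W_0(\tau)\ge1-\beta$. After scaling by $3\Lambda/\varepsilon$, the stakes are $\operatorname{poly}(n)(1+S/k_n^2)$, which is at most $B_n$ for large $n$.

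Here $F=0$, so Lemma A.2 and (4) give $\mathbb E\Delta=O(n^{-4})$. The entropies of $L_1$ and $L_2$ are each within $\omega(2\sqrt\Delta)$ of $H(U')=n'K$. Their joint entropy is within $2\omega(2\sqrt\Delta)$ of it. Therefore
$$\mathbb E\,I(\theta)\ge\mathbb E\,I(L_1;L_2)\ge n'K-4\,\omega\big(2\sqrt{\mathbb E\Delta}\big)\ge n(E-2\delta)-O(1).$$
Letting $\delta\downarrow0$ completes the proof of Theorem 4.8. $\square$

For Remark 4.9, apply the codebook construction of Section A.4 to the sum of the two payments, which has range at most $2B$. The profile $\theta^\circ$ comes within 2 of the maximal total payment. Any maximizer of total utility therefore has
$$c_1+c_2\le c_1(\theta_1^\circ)+c_2(\theta_2^\circ)+2 ,$$
which gives the bound of Theorem 4.5.

Conversely, under our common payments a maximizer of total utility has $W(\theta)\ge W(\tau)-\Lambda$. It therefore satisfies (4), which is the only property of equilibria used in the implementation proofs. $\square$
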